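# The Computational Cost of a Low Rank Background for Change Point Detection in High Dimensional Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a piecewise stationary vector autoregression (VAR) whose transition matrices are the sum of a fixed component of rank $r$ and a changing component with $s$ nonzero entries. Can the fixed component hide a change? We show that, in the sense of low degree complexity, it can hide one from efficient detectors, and we determine by how much. Up to logarithms, exhaustive search finds a jump of size $\kappa\le1$ from segments of length $s/\kappa^2$, whatever the rank. The computational threshold is instead $(s/\kappa^2)(1+\min\{r,\kappa\sqrt s\})$. For jumps of constant size, it grows linearly with the rank and saturates at $s^{3/2}$. We give a polynomial time procedure for multiple change points that attains this threshold up to logarithmic and $s^{o(1)}$ factors, without knowing $r$, $s$ or $\kappa$. We also construct a background under which, below the threshold, no low degree statistic separates the data from white noise.**

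***Index Terms*—Change points, vector autoregression, low rank plus sparse, statistical-computational gap.**

## I. Introduction

Many monitored systems consist of a persistent background and a small foreground that changes from time to time. Bai, Safikhani and Michailidis [1] model such data by a $p$-dimensional VAR with transition matrices $L+S_j$. The low rank matrix $L$ is common to all segments, and the $S_j$ are sparse. They argue that a dominant $L$ makes the changes undetectable, and they control this effect through the *information ratio* $\|S_j\|_\infty/\|L\|_\infty$. Their guarantees require segments much longer than $rp$.

The term $rp$ remains in [2], where $L$ may also change. Purely sparse transition matrices are treated in [3], [4], and purely low rank ones in [5]. A sparse change in a dense matrix is studied in [6], assuming that the baseline is known or can be estimated entrywise. The segment lengths required in [4], [6] are at least quadratic in $s$.

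In linear regression, dense coefficients that do not change are known to be harmless [7], [8]. In particular, Cho, Kley and Li [8] detect a sparse change from about $s\kappa^{-2}\log p$ observations by scanning covariances. Their argument requires the covariance of the regressors to stay fixed. In a VAR it does not, because the change passes through $L$ and returns in the regressors.

This paper asks whether that feedback can conceal a change, and how the answer depends on the rank. The answer is expressed through

$$\Psi(s,r,\kappa)=\frac{s}{\kappa^2}\Big(1+\min\{r,\kappa\sqrt s\}\Big).\tag{1}$$

Our contributions are the following.

- A polynomial time procedure that finds all change points at spacing $\Psi$, up to logarithmic and $s^{o(1)}$ factors (Theorem 2). The dimension enters only through $\log p$, and $L$ may have full rank.
- A matching lower bound against low degree statistics, which holds even when the information ratio diverges (Theorem 3).
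- A proof that the second factor in (1) is not a statistical cost, since exhaustive search avoids it (Proposition 3).

Gaps of this kind are familiar from sparse principal component analysis [9]. The present one is created by a parameter that never changes, and it disappears when that parameter is zero.

Section II states the model. Section III develops the procedure, Section IV gives the limits of detection, and Section V concludes. Proofs are in the Appendix.

*Notation:* The norms $\|\cdot\|_2$ and $\|\cdot\|_F$ are spectral (Euclidean for vectors) and Frobenius. All other matrix norms are entrywise. We write $A'$ for the transpose, $A_a$ for row $a$, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. Positive constants $c,C$ depend only on the constant $K$ below and may vary between occurrences. "With high probability" means with probability at least $1-(np)^{-10}$, where $n,p\ge2$.

## II. Model Formulation

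We observe $X_0,\dots,X_n\in\mathbb R^p$, with change points $0=t_0<t_1<\dots<t_{m_0+1}=n$ and

$$X_t=B_jX_{t-1}+\epsilon_t,\qquad B_j=L+S_j,\qquad t_{j-1}<t\le t_j.\tag{2}$$

The errors are independent $\mathcal N(0,\Sigma)$, and $X_0$ is centered Gaussian and independent of them. The matrices $L$, $S_j$ and $\Sigma$ are unknown. Up to transposition, this is the model of [1]. For a constant $K\ge1$, we assume:

**H1** $K^{-1}I\preceq\Sigma\preceq KI$, $\|\operatorname{Cov}(X_t)\|_2\le K$, and $\|B_j^h\|_2\le Ke^{-h/K}$ for all $t$, $j$ and $h\ge0$.

**H2** $\|S_j\|_0\le s$, $\|L\|_2\le K$ and $\operatorname{rank}(L)\le r$, where $0\le r\le p$.

No incoherence condition is imposed, since we never separate $L$ from $S_j$. The jump sizes and spacings are

$$\kappa_j=\min\{1,\|S_{j+1}-S_j\|_F\}>0,\qquad \Delta_j=\min\{t_j-t_{j-1},\,t_{j+1}-t_j\}.$$

Let $\ell=\lceil C_0\log(np)\rceil$ and $\mathbf X_{t-1}=(X_{t-1}',\dots,X_{t-\ell}')'$. A *filter* is a matrix $F=[F_1,\dots,F_\ell]\in\mathbb R^{p\times p\ell}$, and its residual is $e_t=X_t-F\mathbf X_{t-1}$. For the stationary process with transition matrix $B$, put $\mathbf B=[B,0,\dots,0]$ and

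$$M=\mathbb E\,e_t\mathbf X_{t-1}',\qquad Z=\mathbb E\,X_te_t',\qquad R=\mathbb E\,e_te_{t-1}'.\tag{3}$$

Finally, let $W=\operatorname{diag}(\beta I_p,\dots,\beta^\ell I_p)$. The constants $\beta<1$, $C_1$, $C_0$ and $C_2$ of the procedure are chosen in this order, each sufficiently large in terms of $K$ and its predecessors.

## III. The Detection Procedure and Its Properties

We test every window $(t-w,t+w)\subset[0,n]$ with $w=6N(\ell+1)$ and $N\ge1$. Cut $(t-w,t+w]$ into $6N$ pieces of length $2\ell+2$, and call the last $\ell+2$ observations of each piece a *block*. Consecutive groups of $N$ blocks form *batches*, so batches 1–3 precede $t$ and batch 4 follows it.

The Appendix shows that blocks may be treated as independent draws from the stationary law of their segment. Propositions 1 and 2 are stated for such draws, with a transition matrix $B=L+S$ satisfying H1–H2.

### A. Step 1: Pilot Estimation

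On batch 1, regress each coordinate of the last observation of a block on the preceding observation. Use the lasso, with loss equal to half the mean squared error and penalty level $\sqrt{\ell/N}$. Let $\widetilde B$ be the Frobenius projection of the resulting matrix onto $\{\|\cdot\|_2\le K\}$.

*Proposition 1:* If $N\ge Cs\ell$, then $\|\widetilde B-B\|_F^2\le C(1+r)$ with high probability. The constants do not depend on $C_0$.

The pilot need not be consistent. It only removes most of the sparse component.

### B. Step 2: Calibration

When $N\ll p$, we cannot estimate $B$. We can still construct a filter whose residuals behave, entry by entry, like the true errors. Call $F$ *$(\lambda,\rho)$-calibrated* for $B$ if

$$\|(F-\mathbf B)W^{-1}\|_2\le2C_1,\qquad \|(F-\mathbf B)W^{-1}\|_F\le2C_1\sqrt\rho,\tag{4}$$

$$\|M\|_\infty\le\lambda,\qquad v'Zv\ge K^{-1}\|v\|_2^2-\lambda\|v\|_1^2\quad\text{for all }v.\tag{5}$$

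For each $\rho\in\{1,\dots,p+1\}$, define the convex sets

$$\mathcal F_\rho=\{[\widetilde B,0,\dots,0]+EW:\ \|E\|_2\le C_1,\ \|E\|_F\le C_1\sqrt\rho\},$$

$$\mathcal U=\{(T,Q)\in\mathbb R^{p\times p\ell}\times\mathbb R^{p\times p}:\ Q=Q'\succeq0,\ \|T\|_1+\|Q\|_1\le1\}.$$

Let $(x_i,\mathbf x_i)$ be the last observation of block $i$ in batch 2 and its $\ell$ lags. For $i=1,\dots,N$, compute

$$\begin{aligned}
U_i=(T_i,Q_i)&=\arg\max_{U\in\mathcal U}\ \Big\langle U,\sum_{k<i}G_k\Big\rangle-\ell^{3/2}\sqrt N\,\|U\|_{1+1/\ell}^2,\\
F^{(i)}&\in\arg\max_{F\in\mathcal F_\rho}\ \langle T_i,F\rangle-\tfrac12\langle Q_i,FF'\rangle,\\
G_i&=\big(\hat e_i\mathbf x_i',\ K^{-1}I-x_i\hat e_i'\big),\qquad \hat e_i=x_i-F^{(i)}\mathbf x_i.
\end{aligned}\tag{6}$$

Set $\widehat F_\rho=N^{-1}\sum_iF^{(i)}$ and $\lambda_N=C_2\ell^{3/2}/\sqrt N$.

*Proposition 2:* Given a pilot satisfying the bound in Proposition 1, the filter $\widehat F_{r+1}$ is $(\lambda_N,r+1)$-calibrated for $B$ with high probability.

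Iteration (6) follows the reduction from Blackwell approachability to regret minimization [13]. The first requirement in (5) is a linear form of multiaccuracy [14]; see also [15]. What is specific to our problem is the second line of (6), which secures both parts of (5) while preserving (4).

### C. Step 3: Comparison and Screening

For each $\widehat F_\rho$, estimate $M$ and $R$ by averages over batch 3 and, separately, over batch 4. The window raises an *alarm* if, for some $\rho$, some entry differs between the two batches by more than $\lambda_N$.

As in [16], go through the alarming windows in order of increasing length. Keep each one that is disjoint from those already kept. The centers $\widehat t_1<\dots<\widehat t_{\widehat m}$ of the kept windows are our estimates.

The next result limits how well a background can conceal a sparse change from a calibrated filter. Superscripts $\mp$ denote the quantities (3) before and after the change, computed with the same filter.

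*Theorem 1:* Let $B^-$ and $B^+=B^-+\Theta$ satisfy H1 with a common $\Sigma$. Let $1\le\|\Theta\|_0\le s$ and $\kappa=\min\{1,\|\Theta\|_F\}$. Suppose that $F$ is $(\lambda,\rho)$-calibrated for $B^-$, with $\beta^\ell\le\lambda\le1$, and that

$$\|M^+\|_\infty\le\lambda,\qquad \|R^+-R^-\|_\infty\le\lambda.$$

Then

$$\lambda^{-2}\le\frac{Cs}{\kappa^2}\min\Big\{\rho\,e^{C\sqrt{\log s}},\ (1+\kappa\sqrt s)\log^2(2/\lambda)\Big\}.$$

*Theorem 2:* Assume H1–H2, and for a sufficiently large $C$ put

$$w_j=\frac{Cs\log^4(np)}{\kappa_j^2}\min\Big\{(1+r)e^{C\sqrt{\log s}},\ (1+\kappa_j\sqrt s)\log^2(np)\Big\}.$$

If $\Delta_j\ge3w_j$ for every $j$, then

$$\mathbb P\big(\widehat m=m_0\ \text{ and }\ |\widehat t_j-t_j|\le w_j\text{ for all }j\big)\ge1-(np)^{-1}.$$

*Remark 1:* The procedure uses $K$, but none of $r,s,\kappa_j,\Delta_j$. It solves $O(n^3p)$ convex programs of polynomial size, and inverse polynomial accuracy suffices for each. It therefore runs in polynomial time. We have not optimized the running time, the logarithms or the localization radius.

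*Remark 2:* The rank enters the proof only through $\|L\|_F^2\le K^2r$. Under the spikiness constraint $\|L\|_\infty\le\alpha/p$ of [1], one may replace $r$ by $\min\{r,\alpha^2\}$.

## IV. Limits of Detection

### A. A Background That Hides the Change

Let $\mathbb P_0$ be the law of standard Gaussian white noise, which is model (2) with no change point. A statistic has *coordinate degree at most $D$* if it is a sum of functions in $L^2(\mathbb P_0)$, each depending on the trajectories of at most $D$ series [10], [11]. This class contains all polynomials of degree $D$ in the data. For another law $\mathbb P_1$, define

$$\operatorname{Adv}_D=\sup_\varphi\frac{|\mathbb E_1\varphi-\mathbb E_0\varphi|}{\sqrt{\operatorname{Var}_0\varphi}},$$

where $\varphi$ ranges over the nonconstant statistics of coordinate degree at most $D$.

*Theorem 3:* There are absolute constants $K,c,C$ with the following property. Let $s,D\ge1$, $0<\kappa\le1$, $p\ge Cs^4$, $0\le r\le p$ and $0<t_1<n$. Suppose that

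$$n\le c\,\Psi(s,r,\kappa)/D.$$

Then there is a mixture $\mathbb P_1$ of models satisfying H1–H2, each with one change at $t_1$ of size $\|S_2-S_1\|_F=\kappa$, such that

$$\operatorname{Adv}_D\le Cs^2/\sqrt p.$$

Every model in the mixture satisfies $\|S_j\|_\infty\ge c\kappa\sqrt s\,\|L\|_\infty$. If $n\le s/\kappa^2$, the conclusion holds with $L=0$ and no restriction on the degree.

The construction explains (1). The background cancels the direct effect of the change on the covariances, and spreads what remains over about $r$ times as many entries. Those entries then have size $\kappa/\sqrt{sr}$. To do this, the background must create autocovariances of its own, of size $\sqrt r/s$. Once these become visible, Step 2 can filter them out. The two sizes meet at $r=\kappa\sqrt s$.

*Remark 3:* Theorem 3 is unconditional for the stated class of statistics. Failure at all polylogarithmic degrees is standard evidence against polynomial time algorithms [10], [11]. It is not a proof that none exists, and the prediction has known exceptions [12]. The term "computational threshold" is used in this sense throughout.

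### B. Exhaustive Search

*Proposition 3:* Assume H1–H2 with $s$ known. There is a procedure, which searches over all sets of at most $4s$ series, for which Theorem 2 holds with $w_j=Cs\kappa_j^{-2}\log^2(np)$, for every $r\le p$.

Take $\kappa=1$ and $p\gg s^4$, with $n$ and $p$ polynomial in $s$. Up to $s^{o(1)}$ factors, the required spacings are as follows.

| Rank of $L$ | Statistical | Computational |
|---|---|---|
| $r=0$ | $s$ | $s$ |
| $1\le r\le\sqrt s$ | $s$ | $sr$ |
| $\sqrt s\le r\le p$ | $s$ | $s^{3/2}$ |

## V. Conclusion

Under uniform stability, a fixed background costs at most logarithmic factors statistically. Computationally, it multiplies the required spacing by $1+\min\{r,\kappa\sqrt s\}$, and a large information ratio does not remove this factor.

The lower bound uses $p\gg s^4$ and an unknown, nondiagonal error covariance. The thresholds for smaller $p$ and for diagonal $\Sigma$ remain open, as does the necessity of the factor $e^{C\sqrt{\log s}}$.

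## Appendix

*Preliminaries:* For a stationary process satisfying H1, the autocovariances $\Gamma(h)=\mathbb EX_tX_{t-h}'$ obey $\|\Gamma(h)\|_2\le Ce^{-|h|/K}$. On $|z|=1$, both $I-zB$ and its inverse are bounded. Hence the spectral density is bounded above and below, and

$$c\sum_h\|v_h\|_2^2\le\mathbb E\Big(\sum_hv_h'X_{t-h}\Big)^2\le C\sum_h\|v_h\|_2^2.\tag{7}$$

Let $\Gamma=\operatorname{Cov}(\mathbf X_{t-1})$ and $\widetilde\Gamma=W\Gamma W^{-1}$. Then $\|\widetilde\Gamma-\Gamma\|_2\le\sum_{h\in\mathbb Z}|\beta^h-1|\,\|\Gamma(h)\|_2$, which tends to zero uniformly as $\beta\uparrow1$. We can therefore fix $\beta\in(e^{-1/K},1)$, and then a small constant $\tau>0$, such that

$$v'\widetilde\Gamma v\ge c\|v\|_2^2,\qquad\|\widetilde\Gamma\|_2\le C,\qquad\|I-\tau\widetilde\Gamma\|_2\le1-c\tau/2.\tag{8}$$

We take $C_0$ large enough that $\beta^\ell\le(np)^{-20}$.

Suppose that each piece of a window lies in one segment. Given the state $x$ just before a piece, the first observation of its block is Gaussian, with mean $B^{\ell+1}x$ and a fixed covariance $\succeq\Sigma$. Replacing $x$ by an independent stationary $\tilde x$ gives the stationary law. The expected total variation distance between the two is at most

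$$C\,\mathbb E\|B^{\ell+1}(x-\tilde x)\|_2\le C\sqrt p\,e^{-\ell/K}.$$

Coupling the blocks successively shows that, with high probability, they coincide with independent stationary blocks.

*Proof of Proposition 1:* Let $\mathcal X$ be the design matrix, and put $|v|=\|\mathcal Xv\|_2/\sqrt N$ and $\lambda_0=\sqrt{\ell/N}$. By [17, Thm. 1], with probability at least $1-Ce^{-cN}$, every $v$ satisfies

$$|v|\ge\tfrac14\|\Gamma(0)^{1/2}v\|_2-9\max_a\Gamma(0)_{aa}^{1/2}\sqrt{\log p/N}\,\|v\|_1.$$

Thus $c\|v\|_2\le|v|+\lambda_0\|v\|_1$. By Bernstein's inequality, with high probability all sample cross moments of regressors and errors are at most $\lambda_0/2$ in absolute value, and $|L_a'|\le C\|L_a\|_2$ for all $a$.

Let $v$ be the lasso solution for row $a$ minus $S_a'$, and let $s_a=\|S_a\|_0$. First order optimality gives

$$|v|^2\le|L_a'|\,|v|+\tfrac12\lambda_0\|v\|_1+\lambda_0\big(2\sqrt{s_a}\|v\|_2-\|v\|_1\big).$$

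Hence $|v|^2+\lambda_0\|v\|_1\le A$, where $A=C\|L_a\|_2^2+4\lambda_0\sqrt{s_a}\|v\|_2$. It follows that $c\|v\|_2\le\sqrt A+A$. Since $\|L_a\|_2\le K$ and $\lambda_0\sqrt s$ is small, we obtain $\|v\|_2\le C(\|L_a\|_2+\lambda_0\sqrt{s_a})$.

Summing over rows bounds the squared error for $B$ by $C(\|L\|_F^2+\lambda_0^2s)\le C(r+1)$. Projection onto a convex set containing $B$ cannot increase it. ■

*Proof of Proposition 2:* Let $\rho=r+1$ and $E^\star=[B-\widetilde B,0,\dots,0]W^{-1}$. Then $\|E^\star\|_2\le C$ and $\|E^\star\|_F\le C\sqrt\rho$, so every member of $\mathcal F_\rho$ satisfies (4). For the member $F$ corresponding to $E$,

$$M=(\mathbf B-F)\Gamma=(E^\star-E)\widetilde\Gamma W,\qquad Z=\Sigma+\mathbf BM'.$$

Thus $F+\tau M$ corresponds to $E(I-\tau\widetilde\Gamma)+\tau E^\star\widetilde\Gamma$. By (8), for large $C_1$,

$$F\in\mathcal F_\rho\quad\Longrightarrow\quad F+\tau M\in\mathcal F_\rho.\tag{9}$$

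Put $G(F)=(M,K^{-1}I-Z)$. This map is affine, and $G(F^{(i)})$ is the conditional mean of $G_i$ given the earlier blocks. Drop the index $i$. Optimality of $F$ in (6), together with (9), gives $\langle T-QF,M\rangle\le0$. Since $Q\succeq0$ and $\Sigma\succeq K^{-1}I$,

$$\langle U,G(F)\rangle\le\langle T-Q\mathbf B,M\rangle=\langle T-QF,M\rangle-\langle Q,(\mathbf B-F)\Gamma(\mathbf B-F)'\rangle\le0.\tag{10}$$

Each entry of $G_i$ is conditionally subexponential with bounded norm. So is $\langle U_i,G_i\rangle$, because $\|U_i\|_1\le1$. By the martingale Bernstein inequality, with high probability $\max_i\|G_i\|_\infty\le C\ell$ and

$$\Big\|\sum_i\big(G_i-G(F^{(i)})\big)\Big\|_\infty+\Big|\sum_i\big\langle U_i,G_i-G(F^{(i)})\big\rangle\Big|\le C(\sqrt{N\ell}+\ell).\tag{11}$$

The first line of (6) is follow-the-regularized-leader. For a $\sigma$-strongly convex regularizer, its regret is at most the range of the regularizer plus $\sigma^{-1}$ times the sum of the squared dual norms of the $G_i$ [18, Thm. 2.11].

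For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\|\cdot\|_q$ [19]. Here the dual norm is $\|\cdot\|_{\ell+1}\le C\|\cdot\|_\infty$. Therefore

$$\max_{U\in\mathcal U}\sum_i\langle U-U_i,G_i\rangle\le C\ell^{3/2}\sqrt N.$$

With (10) and (11), this gives $\langle U,G(\widehat F_\rho)\rangle\le\lambda_N$ for all $U\in\mathcal U$. Taking $T$ with a single entry $\pm1$, or $Q=vv'/\|v\|_1^2$, yields (5). ■

*Proof of Theorem 1:* Drive the two stationary processes $X^\pm$ by the same errors. Subtracting their recursions gives, for either choice of signs,

$$X_t^+-X_t^-=\sum_{h\ge0}(B^\pm)^h\Theta X^\mp_{t-1-h},\qquad e_t^+-e_t^-=\sum_{h\ge0}H_h^\pm\Theta X^\mp_{t-1-h}.\tag{12}$$

Here $H_0^\pm=I$ and $H_h^\pm=\sum_{i=1}^{\min(h,\ell)}(\mathbf B_i^\pm-F_i)(B^\pm)^{h-i}$, where $i$ indexes lag blocks. For $h\ge1$, put

$$M_h^\pm=\mathbb E\,e_t^\pm(X_{t-h}^\pm)'=\sum_i(\mathbf B^\pm_i-F_i)\Gamma^\pm(h-i).$$

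Since $\beta>e^{-1/K}$, condition (4) gives, for $h\ge1$,

$$\|H_h^\pm\|_2+\|M_h^\pm\|_2\le C\beta^h,\qquad\|H_h^-\|_F\le C\sqrt\rho\,\beta^h,\qquad\|M_h^\pm\|_\infty\le C\lambda.\tag{13}$$

The last bound is assumed for $h\le\ell$, and follows from the first for $h>\ell$.

Let $\phi=\|\Theta\|_F$. For $0<d\le s$, write $\Theta=\Theta^{\rm lo}+\Theta^{\rm hi}$, where $\Theta^{\rm lo}$ keeps the rows with at most $d$ nonzero entries. By Cauchy–Schwarz,

$$\|v'\Theta^{\rm lo}\|_1\le\sqrt d\,\phi\|v\|_2,\qquad\|\Theta^{\rm lo}v\|_2\le\sqrt d\,\phi\|v\|_\infty.\tag{14}$$

*(a) An inequality for light rows.* We claim that, for $0<\mu\le1$ and any set $A$ of nonzero rows of $\Theta^{\rm lo}$,

$$\|\Theta_A\|_F\le C\Big(\lambda\sqrt{|A|}\,V+\mu\sqrt{\min\{\rho,|A|\}}+\|\Theta^{\rm hi}\|_F\Big),\tag{15}$$

where $V=\min\{\sqrt d\,(1+\phi/\mu),\ \sqrt s\log(2/\mu)\}$.

Fix $a\in A$. Define an instrument $\zeta=\sum_{h\ge0}v_h'X^+_{t-1-h}$ by

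$$v_0=\Theta_a'/\|\Theta_a\|_2,\qquad v_h=-\beta^{h/2}(\Theta^{\rm lo})'b_h\quad(h\ge1),$$

where the square summable sequence $(b_h)$ minimizes $\mathbb E\zeta^2+\mu^2\sum_h\|b_h\|_2^2$. Comparison with $b=0$ gives $\mathbb E\zeta^2\le C$ and $\|b_h\|_2\le C/\mu$. Using (7),

$$\|v_h\|_2\le C\min\{1,\beta^{h/2}/\mu\},\qquad\|\mathbb EX^+_{t-1-h}\zeta\|_2\le C.\tag{16}$$

The normal equations are $\Theta^{\rm lo}\,\mathbb EX^+_{t-1-h}\zeta=\mu^2\beta^{-h/2}b_h$ for $h\ge1$. They imply

$$\mathbb E\,v_0'X^+_{t-1}\zeta=\mathbb E\zeta^2+\mu^2\sum_h\|b_h\|_2^2\ge v_0'\Sigma v_0\ge K^{-1}.$$

Consequently, (12) gives

$$\mathbb E(e^+_{t,a}-e^-_{t,a})\zeta\ge\frac{\|\Theta_a\|_2}{K}-C\sum_{h\ge1}\Big(\mu\beta^{-h/2}\|(H_h^-)_a\|_2+\|(H_h^-)_a\Theta^{\rm hi}\|_2\Big).\tag{17}$$

To bound the left side from above, use (12) again to write

$$\zeta=\sum_{h\ge0}v_h'X^-_{t-1-h}+\sum_{h\ge0}q_h'\Theta X^-_{t-2-h},\qquad q_h'=\sum_{i=0}^hv_i'(B^+)^{h-i}.$$

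The $q_h$ satisfy the same bound as the $v_h$ in (16). Pair $e^+$ with the original expression for $\zeta$, and $e^-$ with this one. By (13),

$$|\mathbb E(e^+_{t,a}-e^-_{t,a})\zeta|\le C\lambda\sum_h\big(\|v_h\|_1+\|q_h'\Theta^{\rm lo}\|_1\big)+C\sum_h\|\Theta^{\rm hi}(M^-_{h+2})_a'\|_2.\tag{18}$$

By (14), the first sum is at most $C\sqrt d(1+\phi/\mu)$. Its vectors are supported on the nonzero columns of $\Theta$, of which there are at most $s$. So (16) also bounds it by $C\sqrt s\log(2/\mu)$.

Combine (17) and (18), and take the Euclidean norm over $a\in A$. Minkowski's inequality and (13) give (15).

*(b) The rank dependent bound.* Put $m=\lceil\sqrt{\log2s}\,\rceil$ and $\omega=e^m$. Let $x_k$ be the Frobenius norm of the rows of $\Theta$ with more than $s\omega^{-k}$ nonzero entries. Then $x_0=0$ and $x_m=\phi$.

Apply (15) with $d=s\omega^{-k}$ to the rows whose number of nonzero entries lies in $(d/\omega,d]$. There are at most $\omega s/d$ of them, so

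$$x_{k+1}\le C\big(x_k+\lambda\sqrt{\omega s}\,(1+\phi/\mu)+\mu\sqrt\rho\big).$$

Iterating gives, for a constant $C_*\ge1$,

$$\phi\le C_*^m\big(\lambda\sqrt{\omega s}\,(1+\phi/\mu)+\mu\sqrt\rho\big).$$

The choice $\mu=\kappa/(2C_*^m\sqrt\rho)$ yields $\lambda\ge\kappa/(8C_*^{2m}\sqrt{\omega s\rho})$. This is the first bound.

*(c) The rank free bound.* Applying (15) with $d=s$ and $\mu=\lambda$ shows that every row of $\Theta$ has norm at most $C\lambda\sqrt s\log(2/\lambda)$. For general $d$, the matrix $\Theta^{\rm hi}$ has at most $s/d$ nonzero rows. Hence

$$x:=\|\Theta^{\rm hi}\|_F\le C\lambda s\log(2/\lambda)/\sqrt d.\tag{19}$$

Write $R^+-R^-=\mathbb E(e_t^+-e_t^-)(e^-_{t-1})'+\mathbb E\,e_t^+(e^+_{t-1}-e^-_{t-1})'$. The two forms of (12) give

$$R^+-R^-=\Theta Z^-+\sum_{h\ge1}H_h^+\Theta(M_h^-)'+\sum_{h\ge0}M^+_{h+2}\Theta'(H_h^-)'.\tag{20}$$

Take the inner product with $\Theta$. The left side is at most $\lambda\sqrt s\,\phi$. Using (5) on the light rows and $\|Z^-\|_2\le C$ on the others,

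$$\langle\Theta,\Theta Z^-\rangle\ge\phi^2/K-\lambda d\phi^2-Cx^2.$$

Let $J$ index the nonzero rows and columns of $\Theta$, so that $|J|\le2s$. Only the rows of $M_h^\pm$ indexed by $J$ contribute to the inner product. By (13) and (14),

$$\|\Theta(M_h^\pm)_J'\|_F\le C(\lambda\sqrt{sd}\,\phi+x).$$

The two series in (20) therefore contribute at most $C\phi(\lambda\sqrt{sd}\,\phi+x)$ in absolute value. Since $x\le\phi$ and $d\le s$, we obtain $\phi\le C(\lambda\sqrt s+x+\lambda\sqrt{sd}\,\phi)$. By (19),

$$1\le C\lambda\log(2/\lambda)\Big(\frac{s}{\kappa\sqrt d}+\sqrt{sd}\Big).$$

Taking $d=\min\{s,\sqrt s/\kappa\}$ proves the second bound. ■

*Proof of Theorem 2:* Consider a window with no change point, or with just one at its center. Couple its blocks to independent stationary ones. Every filter $\widehat F_\rho$ has spectral norm at most $K+C_1$ and depends only on batches 1 and 2. By Bernstein's inequality, with high probability all averages in Step 3 are within $\lambda_N/2$ of their conditional means. In particular, a window with no change point raises no alarm.

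Now center the window at $t_j$, and take the largest $N$ with $6N(\ell+1)\le w_j$. Propositions 1 and 2 apply, and $\beta^\ell\le n^{-1/2}\le3\lambda_N\le1$. If there were no alarm, Theorem 1 would apply to $\widehat F_{r+1}$, with $\lambda=3\lambda_N$ and sparsity $2s$. Its conclusion contradicts the choice of $w_j$ when $C$ is large.

A union bound shows that, with probability at least $1-(np)^{-1}$, two statements hold. Every alarming window contains a change point, and every $t_j$ is the center of an alarming window of half length at most $w_j$.

The latter window meets a kept window that is no longer than itself. That kept window lies in $(t_j-3w_j,t_j+3w_j)$, so it contains $t_j$ and no other change point. Kept windows are disjoint, and each contains a change point. Hence there are exactly $m_0$ of them, and $|\widehat t_j-t_j|\le w_j$. ■

*Proof of Theorem 3:*

*(a) A bound on the advantage.* Suppose that $k\le p$ centered Gaussian series have joint covariance $I+E$ over times $0,\dots,n$. Suppose also that, for every set $A$ of at most $D$ series, the corresponding principal submatrix satisfies

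$$\|E_A\|_2\le\tfrac12,\qquad\|E_A\|_F^2\le C|A|.\tag{21}$$

Place these series among the $p$ coordinates by a uniformly random injection $\pi$. Fill the other coordinates with independent standard white noise, and call the resulting law $\mathbb P_1$.

Let $\mathcal L_\pi$ be the likelihood ratio given $\pi$. Following [11], consider its Efron–Stein components

$$\mathcal L_\pi^A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\mathbb E_0[\mathcal L_\pi\mid X_{A'}],\qquad|A|\le D.$$

Such a component vanishes unless $A$ lies in the image of $\pi$, an event of probability at most $(k/p)^{|A|}$. On that event, it is an orthogonal projection of the marginal likelihood ratio of the series in $A$. The second moment of that ratio is

$$\det\big(I-E_{\pi^{-1}A}^2\big)^{-1/2}\le e^{C|A|}.$$

Components indexed by different sets are orthogonal. Moreover, $\mathbb E_1\varphi=\sum_{|A|\le D}\mathbb E_0[\varphi\,\mathbb E_\pi\mathcal L_\pi^A]$ whenever $\varphi$ has coordinate degree at most $D$. Therefore

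$$\operatorname{Adv}_D^2\le\sum_{m\ge1}\binom pm\Big(\frac kp\Big)^{2m}e^{Cm}\le\exp(e^Ck^2/p)-1.\tag{22}$$

It remains to construct models satisfying (21) with $k\le11s^2$.

*(b) The case $n\le s/\kappa^2$.* Take $s$ standard white noise series $Y_{t,1},\dots,Y_{t,s}$ and one further series

$$\pm\frac{\kappa}{2\sqrt s}\sum_iY_{t-1,i}+\sqrt{1-\kappa^2/4}\ \xi_t.$$

Here $\xi$ is independent standard white noise, and the sign flips after $t_1$. Then $L=0$, $\|E\|_2\le\kappa/2$ and $\|E_A\|_F^2\le n|A|\kappa^2/s$. So (21) holds for every $D$.

For any fixed $C$, this also settles the case $\min\{r,\kappa\sqrt s\}<CD$, provided $c$ is small enough. From now on, assume $\min\{r,\kappa\sqrt s\}\ge CD$ with $C$ large.

*(c) A scalar system.* Let $0<\delta\le1$. Put $\delta_t=-\delta$ for $t\le t_1$ and $\delta_t=\delta$ afterwards. With independent standard white noises $\xi^1,\dots,\xi^{11}$, define eleven variables for $t\in\mathbb Z$:

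$$\begin{aligned}
&a_t=\xi^1_t,\qquad b_t=a_{t-1}+\xi^2_t,\qquad y_t=-b_{t-1}+\xi^1_t+\xi^3_t,\\
&u_t=\delta_ty_{t-1}+4g_{t-1}+\delta o_{t-1}+\xi^4_t,\\
&q_t=4g_{t-1}+\delta o_{t-1}+\xi^4_t+\xi^5_t,\qquad g_t=u_{t-1}-q_{t-1}+\xi^6_t,\\
&f^0_t=\xi^7_t,\qquad f^i_t=f^{i-1}_{t-1}+\xi_t^{7+i}\quad(1\le i\le4).
\end{aligned}\tag{23}$$

Here $o_t$ abbreviates $f_t^0+f_t^2/13+4f_t^4$. This is a VAR(1) with bounded coefficients and a fixed, well conditioned error covariance. Without noise, every state reaches zero in six steps. Substitution gives

$$\begin{aligned}
y_t&=\xi_t^1-\xi^1_{t-2}-\xi^2_{t-1}+\xi^3_t,\\
u_t&=\delta_ty_{t-1}+4\delta_{t-2}y_{t-3}+\delta o_{t-1}+\xi_t^4-4\xi^5_{t-2}+4\xi^6_{t-1}.
\end{aligned}\tag{24}$$

The following autocovariances vanish at all lags not listed.

| Process | Lag $0$ | Lag $\pm2$ | Lag $\pm4$ |
|---|---|---|---|
| $y_t$ | $4$ | $-1$ | $0$ |
| $y_t+4y_{t-2}$ | $60$ | $-1$ | $-4$ |
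| $o_t$ | $81+3/169$ | $1$ | $4$ |

Away from $t_1$, there are thus two exact cancellations. First, $u$ is white noise, with variance $\sigma^2=33+(141+3/169)\delta^2$. Second, $\mathbb Eu_ty_{t-1}=\delta_t(4-4)=0$, and $\mathbb Eu_ty_{t-h}$ is nonzero only for $h\in\{-1,3,5\}$.

*(d) Rotation.* Let $\rho$ be the largest power of $4$ not exceeding $\min\{r/11,\kappa\sqrt s\}$. Left multiplication by the quaternion $(-1+\mathrm i+\mathrm j+\mathrm k)/2$ is an orthogonal map of $\mathbb R^4$ of order three, with entries $\pm\frac12$. Let $O$ be its Kronecker power of size $\rho$. Then

$$\|O^h\|_\infty=\rho^{-1/2}\qquad\text{whenever }3\nmid h.\tag{25}$$

Let every variable and noise in (23) take values in $\mathbb R^\rho$. Multiply each lagged term by $O$, *except* $\delta_ty_{t-1}$.

Multiplying $a_t,b_t,y_t$ by $O^{-t-1}$ and the other variables by $O^{-t}$ recovers $\rho$ independent copies of (23). Hence $\mathbb Ey_ty_{t-h}'$ and $\mathbb Eu_tu_{t-h}'$ equal their scalar values times $O^h$. Likewise, $\mathbb Eu_ty_{t-h}'$ equals its scalar value times $O^{h-1}$. Away from $t_1$, and apart from the two variances, the only powers that occur are $\pm2$ and $4$. All of them satisfy (25).

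*(e) Embedding.* Let $z_t\in\mathbb R^{11\rho}$ collect $u_t/\sigma$, $y_t/2$ and the nine remaining, auxiliary, vectors. Put $d=\lfloor s/\rho\rfloor$. Let $\Pi$ have $11\rho$ unit columns with disjoint supports, each column constant on its support. The supports have size $1$ for coordinates of $u$, size $d$ for coordinates of $y$, and size $sd$ for auxiliary coordinates. This requires $k\le11s^2$ rows.

With a new standard white noise $\xi_t$, set

$$X_t=\Pi z_t+(I-\Pi\Pi')\xi_t.$$

This process has the form (2) and satisfies H1 with an absolute $K$. The link $\delta_ty_{t-1}$ gives $S_2=-S_1$, with $\rho d\le s$ nonzero entries and $\|S_2-S_1\|_F=4\delta\sqrt\rho/\sigma$. Since $\rho\ge16$, we can choose $\delta\le1$ so that this equals $\kappa$. Then $\delta\le C\kappa/\sqrt\rho$.

The other links form a fixed matrix $L$ of bounded norm and rank at most $11\rho\le r$. Each of them carries a factor $O$ and has an auxiliary endpoint. So $\|L\|_\infty\le C/\sqrt{\rho sd}\le C/s$, while $\|S_j\|_\infty\ge\kappa/(2\sqrt s)$. This gives H2 and the stated information ratio.

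*(f) Verification of (21).* The $(t,t')$ block of $E$ is $\Pi(\mathbb Ez_tz_{t'}'-\mathbf 1_{t=t'}I)\Pi'$, and it vanishes for $|t-t'|>6$. Put $\nu=\kappa/\sqrt{s\rho}$. Since $\rho\le\kappa\sqrt s$, we have $\sqrt\rho/s\le\nu\le1/\rho$. Away from $t_1$, the entries of $E$ are bounded in absolute value as follows:

- Between two $u$ series, they are zero.
- Between a $u$ series and a $y$ series, they are at most $C\delta/\sqrt{\rho d}\le C\nu$.
- Between two $y$ series, they are at most $C/(d\sqrt\rho)\le C\nu$.
- If either series is auxiliary, they are at most $C/\sqrt{sd}\le C\nu$.

The first two bounds can fail only at a bounded number of time pairs near $t_1$. There, (24) gives $C\delta^2$ and $C\delta/\sqrt d$ instead, and both are at most $C/\rho$.

By assumption, $\rho$ exceeds a large multiple of $D$, and $n\nu^2\le C/D$. Therefore, for $|A|\le D$,

$$\|E_A\|_2\le C|A|/\rho\le\tfrac12,\qquad\|E_A\|_F^2\le C|A|^2(n\nu^2+\rho^{-2})\le C|A|.$$

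This is (21), and (22) completes the proof. ■

*Proof of Proposition 3:* Use the windows with $N\ge s\ell$, and put $\eta=C\sqrt{s\ell/N}$. For a set $J$ of at most $4s$ series, let the subscript $[J]$ restrict both rows and columns to those series, at every lag.

Among filters supported on $[J]$ with $\|FW^{-1}\|_2\le C_1$, choose one that minimizes the spectral norm of the batch 1 estimate of $M_{[J]}$. Raise an alarm if, for some $J$, the estimates from batches 3 and 4 differ by more than $\eta$ in either of two senses:

- for $M_{[J]}$, in spectral norm;
- for $R_{[J]}$, in the Euclidean norm of the $2s$ entries of largest magnitude.

With high probability, all estimation errors in these norms are at most $\eta/2$. For $M$, this follows, uniformly over admissible filters, from concentration of Gaussian sample covariances in dimension $O(s\ell)$. For $R$, the centered variable $e_t'Ve_{t-1}$ has bounded subexponential norm when $\|V\|_F\le1$, by the Hanson–Wright inequality [20]. The $2s$-sparse unit matrices are covered, support by support, by $\frac12$-nets of total size at most $(5p^2)^{2s}$. Both bounds survive a union over the at most $(p+1)^{4s}$ sets $J$. So a window with no change point raises no alarm.

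At a change $\Theta$, let $J$ index its nonzero rows and columns. The population regression of these series on their own lags has $M^-_{[J]}=0$. It solves

$$(FW^{-1})_{[J]}\widetilde\Gamma_{[J]}=(\mathbf B^-W^{-1}\widetilde\Gamma)_{[J]},$$

so it is admissible by (8). The chosen filter therefore has $\|M^-_{[J]}\|_2\le\eta$.

Suppose there is no alarm. Then $\|M^+_{[J]}\|_2\le3\eta$. Since $Z=\operatorname{Cov}(e_t)+FM'$, we have $v'Z^-v\ge(K^{-1}-C\eta)\|v\|_2^2$ for $v$ supported on $J$. Identity (20) and the first bound in (13) hold for this filter, and they give

$$\langle\Theta,R^+-R^-\rangle\ge(K^{-1}-C\eta)\|\Theta\|_F^2.$$

In the absence of an alarm, the left side is at most $2\eta\|\Theta\|_F$. This is impossible once $N\ge Cs\ell/\kappa_j^2$. The screening argument of Theorem 2 finishes the proof. ■
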